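# A short proof that single machine precedence constrained scheduling is a vertex cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of minimizing the total weighted completion time of precedence constrained jobs on one machine. Ambühl & Mastrolilli proved that every integral or half-integral solution of the relaxation of Chudak & Hochbaum can be made transitive in $O(n^3)$ time at no extra cost. Together with a result of Correa & Schulz, this makes the scheduling problem a special case of weighted vertex cover. We give a short proof of their theorem, including the half-integral case and the running time. Each job serves once as a pivot, and a pivot moves every variable to the nearest point of an interval of length one. The cost is controlled by the averaging identity of the original proof. The case analyses of that proof are replaced by one inequality, which shows that a variable that has just been raised occurs in no violated transitivity constraint.

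## 1 Introduction

An instance of $1|prec|\sum w_jC_j$ consists of jobs $N=\{1,\dots,n\}$ and a strict partial order $P$ on $N$. Job $j$ has a processing time $p_j$ and a weight $w_j$, both nonnegative integers. A feasible schedule runs the jobs one after another on a single machine, with $i$ ahead of $j$ whenever $(i,j)\in P$. Its cost is $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$, and a schedule of minimum cost is sought.

The problem is strongly NP-hard [8, 9], although series-parallel orders can be handled in polynomial time [8]. Potts [12] formulated it as an integer program with a variable for each ordered pair of jobs. Chudak & Hochbaum [5] kept only those transitivity constraints of this program that involve a pair of $P$. Correa & Schulz [6] showed that this relaxation is equivalent to a vertex cover problem, and conjectured that it has the same optimal value as Potts' program. Ambühl & Mastrolilli [3] proved the conjecture by an algorithm that repairs the violated constraints. The connection with vertex cover then led to better approximation ratios for many classes of orders [4].

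We know of two later treatments. Mastrolilli [10] proved an analogous theorem, with hypergraphs in place of graphs, for ordering costs that obey the triangle inequality. Paes Leme & Shmoys [11] announce a simplification of the result of [3] for two-dimensional precedence constraints. We have not seen the body of their manuscript, so our detailed comparison is with [3], the only proof of the full theorem known to us.

## 2 Results and Implications

Write $i\preceq j$ if $i=j$ or $(i,j)\in P$. The vertices of the graph $G_P$ are the ordered pairs $(a,b)$ of incomparable jobs, and vertex $(a,b)$ has weight $p_aw_b$. Vertices $(a,b)$ and $(c,d)$ are adjacent if $a\preceq d$ and $c\preceq b$. Let $F=\sum_j p_jw_j+\sum_{(i,j)\in P}p_iw_j$ be the cost common to all feasible schedules. The reduction to vertex cover reads as follows.

**Theorem 1.** [3, 6] *A feasible schedule of cost $F+W$ yields a vertex cover of $G_P$ of weight $W$. Conversely, from a vertex cover of weight $W$ one can compute, in $O(n^3)$ time, a feasible schedule of cost at most $F+W$.*

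The difficult step is the main theorem of [3] (Theorem 4 there, Theorem 3 below). Our contribution is a simpler proof of it, given in Sections 4–6. The proof uses no outside result and allows processing times and weights to be zero.

The algorithm of [3] groups the violated constraints through a job into level sets, and shifts the variables of one level set by a fixed step. Two auxiliary lemmas and a case analysis show that the constraints of Chudak & Hochbaum survive. A second case analysis shows that the total violation drops, which gives termination after $O(n^2)$ steps.

We remove all violations through a job at once, by a projection onto intervals. The endpoints of these intervals have a constant sum around every 3-cycle, and this gives Inequality (10) below. That one inequality shows that the precedence constraints survive, that $n$ steps suffice, and that each variable moves in one direction only, which bounds the running time. The level sets, the potential function, the two auxiliary lemmas and both case analyses are no longer needed.

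Several ingredients come from earlier work. The averaging identity (11) is Lemma 9 of [3], and the incremental updating of costs in Section 6 is also from there. On integral solutions our step coincides with the step of [3]. It is then the partition step of QuickSort on a tournament, as studied by Ailon, Charikar & Newman [1]. Ailon & Mohri [2] used a similar cancellation on triangles to show that QuickSort preserves the expected loss in bipartite ranking. Van Zuylen & Williamson [13] gave deterministic pivoting algorithms for ranking subject to a partial order. On fractional solutions our step is a two-sided version of the Floyd–Warshall update [7].

## 3 Preliminaries

Let $\Delta$ be the reciprocal of a positive integer. As in [3], arithmetic operations take unit time. In the following program $\delta_{ij}=1$ means that $i$ precedes $j$, and $i,j,k$ range over distinct jobs.

$$
\begin{aligned}
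\text{[P-}\Delta\text{]}\qquad \min\quad & \operatorname{cost}(\delta)=\sum_j p_jw_j+\sum_{i\ne j}\delta_{ij}p_iw_j && (1)\\
\text{s.t.}\quad & \delta_{ij}+\delta_{ji}=1 && (2)\\
& \delta_{ij}=1\qquad\text{for }(i,j)\in P && (3)\\
& \delta_{ij}+\delta_{jk}+\delta_{ki}\le 2 && (4)\\
& \delta_{ij}\in\{0,\Delta,2\Delta,\dots,1\} && (5)
\end{aligned}
$$

Program [P-1] is that of Potts. Its solutions are the linear orders extending $P$, and (1) is the cost of the corresponding schedule.

The relaxation [CH-Δ] imposes (4) only when $(i,j)\in P$. By (3), these constraints can be written in their usual form

$$\delta_{jk}+\delta_{ki}\le 1\qquad\text{for }(i,j)\in P,\ k\notin\{i,j\}. \tag{6}$$

Replacing (5) by $\delta_{ij}\ge0$ gives the linear programs [P-LP] and [CH-LP].

The link between [CH-1] and vertex cover is due to Correa & Schulz. It plays no part in the proof of the main theorem. We prove the direction needed for Theorem 1 to keep the paper self-contained.

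**Theorem 2.** [6] *From a vertex cover of $G_P$ of weight $W$ one can compute, in $O(n^3)$ time, a solution of [CH-1] of cost at most $F+W$.*

*Proof.* Number the jobs so that $(i,j)\in P$ implies $i<j$. Call $(i,j)$ *forced* if $i\preceq b$ and $a\preceq j$ for some vertex $(a,b)$ outside the cover. Two Boolean matrix products give all forced pairs.

If $(i,j)$ is forced by $(a,b)$, then $j\not\preceq i$, because $a\not\preceq b$. Nor is $(j,i)$ forced by any $(c,d)$, for then $a\preceq j\preceq d$ and $c\preceq i\preceq b$ would give an uncovered edge. So we may set $\delta_{ij}=1$ and $\delta_{ji}=0$ for each forced pair $(i,j)$, and order all remaining pairs by job number. The result satisfies (2), (3) and (5).

Suppose that $(i,j)\in P$ and $\delta_{jk}=\delta_{ki}=1$. The pair $(j,k)$ is not forced, since $(i,k)$ would be forced with it. The pair $(k,i)$ is not forced, since $(k,j)$ would be. Hence $i<j<k<i$, a contradiction, and (6) holds.

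Finally, every vertex $(a,b)$ outside the cover forces $(b,a)$ and so has $\delta_{ab}=0$. Thus $\operatorname{cost}(\delta)\le F+W$. □

## 4 Main Theorem and Proof Overview

For $\Delta\in\{\frac12,1\}$, the following statement is the main theorem of [3].

**Theorem 3.** *Given a feasible solution of [CH-Δ], a feasible solution of [P-Δ] of no greater cost can be computed deterministically in $O(n^3/\Delta)$ time.*

Both conjectures of Correa & Schulz follow. Taking $\Delta=1$ shows that the two integer programs have the same optimal value. The two linear programs do as well, because [CH-LP] has a rational optimal solution, which is feasible for [CH-Δ] for some $\Delta$.

*Proof of Theorem 1.* Given a feasible schedule of cost $F+W$, take the vertices $(a,b)$ with $a$ scheduled before $b$. By (1), their weight is $W$. If an edge between $(a,b)$ and $(c,d)$ were uncovered, then $b$ would precede $a\preceq d$ and $d$ would precede $c\preceq b$, which is impossible. For the converse, apply Theorem 2 and then Theorem 3 with $\Delta=1$. □

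**Proof overview.** Call a vector $\delta$ *admissible* if it satisfies (2) and (5). We put $\delta_{ii}=\frac12$, so that (2) also holds for $i=j$. From now on indices may coincide. Let

$$\alpha_{ijk}=\max(0,\ \delta_{ij}+\delta_{jk}+\delta_{ki}-2).$$

This number is invariant under rotation of its indices, and it is zero if two of them coincide. The cycle $\langle ijk\rangle$, which consists of the pairs $(i,j),(j,k),(k,i)$, is *violated* if $\alpha_{ijk}>0$. An ordered pair is *safe* if it lies on no violated cycle. In a solution of [CH-Δ], every pair of $P$ is safe by definition.

Fix a job $k$ and write $s_{ij}=\delta_{ik}+\delta_{kj}$. The *pivot at $k$* replaces $\delta$ by the vector $\delta^k$ with

$$\delta^k_{ij}=\text{the point of the interval }[s_{ij}-1,\ s_{ij}]\text{ nearest to }\delta_{ij}. \tag{7}$$

By (2) we have $\alpha_{ijk}=\max(0,\delta_{ij}-s_{ij})$ and $\alpha_{jik}=\max(0,s_{ij}-1-\delta_{ij})$. So (7) can also be written as

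$$\delta^k_{ij}=\delta_{ij}-\alpha_{ijk}+\alpha_{jik}. \tag{8}$$

The vector $\delta^k$ is again admissible. Indeed, (8) preserves (2) and changes variables by multiples of $\Delta$, and (7) keeps them in $[0,1]$ because $0\le s_{ij}\le2$.

We need one lemma about feasibility and one about cost.

**Lemma 4.** *Let $\delta$ be admissible and let $k\in N$.*

*(a) No cycle through $k$ is violated in $\delta^k$.*

*(b) If $\delta^k_{ij}>\delta_{ij}$, then $(i,j)$ is safe in $\delta^k$.*

*(c) Every cycle violated in $\delta^k$ is violated in $\delta$.*

**Lemma 5.** *Let $\delta$ be admissible, and let $U\subseteq N$ be a nonempty set that contains all jobs of all violated cycles. Then $\operatorname{cost}(\delta^k)\le\operatorname{cost}(\delta)$ for some $k\in U$.*

*Proof of Theorem 3.* Run the following algorithm on the given solution $\delta$.

> 1. Set $U:=N$.
> 2. While $U\neq\emptyset$: choose $k\in U$ with $\operatorname{cost}(\delta^k)\le\operatorname{cost}(\delta)$, set $\delta:=\delta^k$, and remove $k$ from $U$.

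By Lemma 4(a) and (c), all violated cycles lie within $U$ at all times. Hence Lemma 5 always supplies a pivot, and after $n$ rounds (4) holds. The cost never increases.

A safe pair stays safe by Lemma 4(c), so by (8) its variable never decreases. The pairs of $P$ start out safe and with value 1, and therefore (3) holds throughout. The final vector is thus feasible for [P-Δ]. The running time is established in Section 6. □

## 5 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* (a) By (7) and (2), the pivot leaves the variables with an index $k$ unchanged, and

$$\delta^k_{ij}+\delta_{jk}+\delta_{ki}\ \le\ s_{ij}+\delta_{jk}+\delta_{ki}\ =\ 2.$$

(b) For every job $\ell$, Constraint (2) gives

$$s_{ij}+s_{j\ell}+s_{\ell i}=(\delta_{ik}+\delta_{ki})+(\delta_{jk}+\delta_{kj})+(\delta_{\ell k}+\delta_{k\ell})=3. \tag{9}$$

A variable that is raised lands on the lower end of its interval, and no variable ends above the upper end of its own. Therefore

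$$\delta^k_{ij}+\delta^k_{j\ell}+\delta^k_{\ell i}\ \le\ (s_{ij}-1)+s_{j\ell}+s_{\ell i}\ =\ 2. \tag{10}$$

(c) A newly violated cycle would contain a pair whose variable was raised, contrary to (b). □

*Proof of Lemma 5.* By (8), the pivot at $k$ changes the cost by

$$V_k=\sum_{i,j}(\alpha_{jik}-\alpha_{ijk})\,p_iw_j .$$

Exchanging the names $i$ and $k$ turns $\alpha_{jik}$ into $\alpha_{jki}=\alpha_{ijk}$. Hence

$$\sum_k p_kV_k=\sum_j w_j\sum_{i,k}p_ip_k\,(\alpha_{jik}-\alpha_{ijk})=0. \tag{11}$$

Suppose that $V_k>0$ for all $k\in U$. Since $V_k=0$ for $k\notin U$, Equation (11) implies that all jobs of $U$ have processing time zero. But a term of $V_k$ can be nonzero only if $i\in U$ and $p_i>0$. So every $V_k$ is zero, a contradiction. □

## 6 Efficient Implementation of the Pivots

We keep the numbers $V_1,\dots,V_n$ up to date. They have $n^3$ terms in total, so their initial values take $O(n^3)$ time. Given these numbers, choosing $k$ and computing $\delta^k$ takes $O(n^2)$ time in each of the $n$ rounds.

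We copy the entries in which $\delta^k$ differs from $\delta$, one complementary pair $\delta_{ab},\delta_{ba}$ at a time. Such a change affects only the $O(n)$ terms whose indices $i,j,k$ include both $a$ and $b$. All of $V_1,\dots,V_n$ can therefore be corrected in $O(n)$ time per change.

When a complementary pair changes for the first time, one of its variables goes up, say $\delta_{ab}$. By Lemma 4(b) and (c), the pair $(a,b)$ is safe from then on, so $\delta_{ab}$ never decreases. Each change raises it by at least $\Delta$, so it changes at most $1/\Delta$ times. There are thus $O(n^2/\Delta)$ changes in all, and the total time is $O(n^3/\Delta)$. This completes the proof of Theorem 3. □

## 7 Open Problems

The algorithm makes $n$ pivots whatever the value of $\Delta$, so recomputing all $V_k$ in each round gives an $O(n^4)$ bound that is independent of $\Delta$. We do not know whether $O(n^3)$ can be achieved for arbitrary solutions of [CH-LP]. We also do not know whether an integral solution can be repaired deterministically in time close to its size, $n^2$.
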